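# Bayes' Rule from Samples: Minimax Rates in Hölder Factor Graphs and a Conditional Computational Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian inference is studied when each factor of a fixed graphical model is known only through its own sample of size $n$. The factors are Hölder smooth of a common order $s$ on a cube, conditional factors are sampled under known designs, and the evidence is bounded below. For every factor graph we determine, up to logarithms, the minimax rate for posterior expectations and for the Gaussian kernel mean of the posterior. The rate is set by pairs and triples of factors.

Computation behaves differently. Suppose all variables have dimension $d>4s$ and any two factors share at most one variable. Let $\omega$ be the largest number of factors that are pairwise linked through distinct variables, and put $\gamma_q=2qs/(4s+(q-1)d)$. The minimax exponent is $\gamma_{\min(\omega,3)}$, and a polynomial-time estimator attains $\gamma_\omega$. For $\omega\ge4$, no low-order U-statistic improves on $\gamma_\omega$. Under a noisy XOR hardness hypothesis, neither does any polynomial-time algorithm.

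## 1 Introduction

The kernel Bayes' rule of Fukumizu, Song and Gretton [8] computes a posterior from two separate samples, one for the prior and one for the likelihood. With the kernel sum and product rules, it forms a calculus for inference in graphical models whose ingredients are available only as samples [21]. The guarantee in [8], typically $n^{-4/27}$, concerns a single update, as does the later analysis in [25]. Two basic questions about this calculus remain. How accurately do separate samples determine the posterior of a whole model? Can that accuracy be reached efficiently?

We answer the first question, up to logarithms, for posteriors
$$q(x)\ \propto\ \prod_{v=1}^m p_v(x_{A_v})\tag{1}$$
with arbitrary fixed scopes $A_v$. We assume Hölder factors of common smoothness, known sampling designs, and evidence bounded below. Theorem 2 gives an explicit minimax exponent. A loop of three factors can be strictly harder than any of its pairs, but no larger group is harder than its triples.

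For the second question we consider networks in which variables have a common dimension and factors share at most one variable. At low smoothness, the best polynomial-time exponent keeps falling as the clique number grows, assuming that noisy XOR is hard (Theorem 5). In particular, there is a Bayesian network with four factors and one binary observation for which, under this hypothesis, no polynomial-time Bayes' rule is rate optimal. The network and its dimension are fixed, and only the sample size grows.

The closest published work concerns integral functionals of densities on a common domain. There the exponent $\min\{1/2,4s/(4s+d)\}$ is classical [4, 5, 10, 17], and we recover it when all scopes coincide. Second-order corrections give only $3s/(2s+d)$ at low smoothness [5, 11], which is suboptimal for those functionals. For a triangle of factors it turns out to be the true exponent. The results of [8, 25] allow unknown designs and continuous observations under RKHS range conditions, so their rates are not directly comparable with ours.

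The proofs borrow several tools: hyperbolic truncation of multiscale expansions [10, 18, 20], cut norms [7], and Gram matrix estimation for unbalanced matrices [6, 14]. The lower bounds use information percolation [1, 15] and the low-degree method [9, 12]. The use of XOR as a barrier to tensor estimation follows [3].

## 2 Bayes' rule for sampled factors

### 2.1 Networks and samples

Let $\mathcal X$ be a unit cube. A *network* is a list of $m\ge2$ sets $A_1,\dots,A_m$ of coordinates, at least two of which intersect. The factor $p_v$ is a nonnegative function of $x_{A_v}$. A *query* is a known measurable function $f:\mathcal X\to[-1,1]$. Write
$$Z(f)=\int f\prod_v p_v\,dx,\qquad Q(f)=Z(f)/Z(1).$$
Thus $Z(1)$ is the evidence and $Q(f)$ is the posterior expectation. Fix known constants $s>0$ and $L\ge2$, and assume the following.

* Each $p_v$ has Hölder $C^s$ norm at most $L$, and $Z(1)\ge1/L$.
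* Independently for each $v$, we observe $n$ i.i.d. weighted points $(X_{v,i},W_{v,i})$. The density of $X_{v,i}\in[0,1]^{A_v}$ is at most $L$, $|W_{v,i}|\le L$, and $\mathbb E[W_{v,i}h(X_{v,i})]=\int hp_v$ for all bounded $h$.

A sample from a prior has $W=1$. For a conditional density whose inputs are drawn from a known design density, bounded above and below, $W$ is the reciprocal of that density. For the likelihood of a discrete observation $y$, multiply $W$ by $1\{Y=y\}$.

The *risk* of an estimator is its largest root mean squared error over this model. It *attains exponent* $\gamma$ if its risk is at most $n^{-\gamma+o(1)}$. The symbol $\lesssim$ hides constants depending on the network, $s$ and $L$. The symbol $\lessapprox$ also hides powers of $\log n$.

For factors $u\neq v$ and a set $S$ of factors, define
$$d_{uv}=|A_u\cap A_v|,\qquad d=\max_{u\ne v}d_{uv},\qquad D(S)=\sum_{v\in S}|A_v|-\Big|\bigcup_{v\in S}A_v\Big|.$$

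### 2.2 The product estimator

A *$j$-cell* is a dyadic cube of side $2^{-j}$. Let $V_{v,j}\subset L^2([0,1]^{A_v})$ consist of the functions that, on each $(j+1)$-cell, are polynomials of degree at most $\lceil s\rceil$ in each coordinate. Let $\Pi_j$ be the orthogonal projection onto $V_{v,j}$, and put $\Delta_0=\Pi_0$ and $\Delta_j=\Pi_j-\Pi_{j-1}$.

The kernels of $\Pi_j$ and $\Delta_j$ are $O(2^{j|A_v|})$, and vanish unless both arguments lie in the same $j$-cell. By Taylor's theorem,
$$p_v=\sum_{j\ge0}g_{v,j},\qquad g_{v,j}:=\Delta_jp_v,\qquad \|g_{v,j}\|_\infty\le C_02^{-sj}.\tag{2}$$
The estimator in Figure 1 multiplies empirical versions of these pieces, subject to a budget on their total resolution.

> **Input:** the $m$ weighted samples, a query $f$, and a budget $M$.
>
> **Computation:**
> 1. For $j\le M$, form $\hat g_{v,j}=n^{-1}\sum_iW_{v,i}\Delta_j(\cdot,X_{v,i})$.
> 2. Form $\hat Z(f)=\sum_{j_1+\dots+j_m\le M}\int f\prod_v\hat g_{v,j_v}$, and likewise $\hat Z(1)$.
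>
> **Output:** $\hat Q(f)=\hat Z(f)/\max\{\hat Z(1),1/L\}$.

Figure 1: The product estimator.

**Theorem 1.** *For any network, let*
$$\gamma_{\rm prod}=\min_{S\ne\emptyset}\frac{s|S|^2}{2s|S|+D(S)},\qquad M=\frac{\gamma_{\rm prod}}s\log_2n .$$
*In the model of Section 2.1, the product estimator has risk $\lessapprox n^{-\gamma_{\rm prod}}$ for every query. If $f$ is a fixed polynomial with rational coefficients, it runs in time polynomial in $n$.*

Note that $\hat Z(f)$ is an $m$-sample U-statistic of order $m$. All proofs are in the Supplementary material.

### 2.3 The minimax rate

For a triple $S$ whose pairwise overlaps are $d_1\ge d_2\ge d_3$, put
$$t(S)=\min\Big\{\frac{d_2+d_3}2,\ \frac{D(S)}3\Big\}.$$
Let $t$ be the largest $t(S)$ over all triples, with $t=0$ if $m=2$.

**Theorem 2.** *For any network, let*
$$\gamma^*=\min\Big\{\frac12,\ \frac{4s}{4s+d},\ \frac{3s}{2s+t}\Big\}.$$
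*In the model of Section 2.1, every query has an estimator of risk $\lessapprox n^{-\gamma^*}$, with constants independent of the query. Conversely, for the posterior mean of some coordinate, every estimator has risk $\gtrsim n^{-\gamma^*}$. The lower bound holds even when all weights equal one.*

The optimal estimator changes each term of Figure 1 in two ways. All factors except the three at the finest scales are replaced by fits in a cut norm. This step optimizes over exponentially many sign patterns. When the remaining three are unbalanced, one of them is treated as an operator between the other two and is regularized spectrally.

**Corollary 3.** *Let $k_{\mathcal X}$ be a continuous characteristic kernel whose RKHS has an orthonormal basis $(f_i)$ with $\sum_i\|f_i\|_\infty^2<\infty$. In the model of Section 2.1, the minimax exponent for the posterior kernel mean $\int k_{\mathcal X}(\cdot,x)q(x)\,dx$, in RKHS norm, is $\gamma^*$.*

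The Gaussian kernel qualifies, by the explicit basis in [22].

## 3 Bayesian inference in polynomial time

Call a network *uniform* if its coordinates are partitioned into variables of dimension $d$, each scope is a union of variables, and any two scopes share at most one variable. A *clique* is a set of factors in which every two share a variable belonging to no third member. Let $\omega$ be the largest size of a clique, and put
$$\gamma_q=\frac{2qs}{4s+(q-1)d}.$$
For $s<d/4$, this sequence decreases strictly from $\gamma_1=1/2$.

**Proposition 4.** *For a uniform network with $s<d/4$,*
$$\gamma_{\rm prod}=\gamma_\omega,\qquad\gamma^*=\gamma_{\min(\omega,3)} .$$

The product estimator therefore attains the minimax exponent when $\omega\le3$. This covers uniform networks whose factors involve at most two variables each, whatever their treewidth. For $\omega\geq4$ it does not, and we now give evidence that this loss is unavoidable.

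In the *noisy $r$-XOR problem*, a secret $\xi\in\{\pm1\}^N$ is drawn uniformly. An example with bias $\delta$ is a uniform $r$-subset $I$ of the indices, together with a label in $\{\pm1\}$ of conditional mean $\delta\prod_{i\in I}\xi_i$.

**Hypothesis $\mathrm X_r(\alpha)$** ($r\ge3$, $0\le\alpha<1/4$). *Fix $c\in(0,1)$ and $\beta<r/2+2\alpha$. No randomized polynomial-time algorithm, given $\lceil N^\beta\rceil$ independent examples, distinguishes bias $cN^{-\alpha}$ from bias $0$ with error probability tending to zero.*

The case $\alpha=0$ is the usual sparse parity assumption, which goes back to [2]. The threshold $N^{r/2}/\delta^2$ for general bias is supported by matching algorithms and low-degree bounds [13, 19]. The hypothesis is unproved.

**Theorem 5.** *Consider the model of Section 2.1 on a uniform network with $s<d/4$ and $\omega\ge4$. For the posterior mean of some coordinate, the following hold.*

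*(a) No estimator that is a sum of square-integrable functions, each involving at most $n^{o(1)}$ observations, attains an exponent above $\gamma_\omega$. The same is true for estimating $Z(1)$.*

*(b) Under $\mathrm X_{\omega-1}(s/d)$, no polynomial-time estimator attains an exponent above $\gamma_\omega$.*

*(c) Under $\mathrm X_{\omega-1}(0)$, no polynomial-time estimator attains an exponent above $2\omega s/(2s+(\omega-1)d)$. This is less than $\gamma^*$ when $s/d<(\omega-3)/(4\omega-6)$.*

Table 1 illustrates the three regimes. The lower bounds hold within these Bayesian networks, with binary $y$ and uniform designs (Section C.1).

| Model | $\omega$ | Minimax | Polynomial time |
|---|---|---|---|
| $\pi(x_1)P(y\mid x_1)$ | 2 | $1/3$ | $1/3$ |
| $\pi(x_1,x_2)p(x_3\mid x_1)P(y\mid x_2,x_3)$ | 3 | $3/10$ | $3/10$ |
| $\pi(x_1,x_2,x_3)p(x_4,x_5\mid x_1)p(x_6\mid x_2,x_4)P(y\mid x_3,x_5,x_6)$ | 4 | $3/10$ | $2/7$ |

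Table 1: Optimal exponents for Lipschitz factors and variables of dimension 8. Optimality of $2/7$ assumes $\mathrm X_3(1/8)$.

## 4 Conclusion

For Hölder factors of common smoothness sampled under known designs, pairs and triples determine the statistical cost of Bayesian inference in every fixed network. In uniform networks at low smoothness, and assuming noisy XOR is hard, the largest clique determines the cost in polynomial time. We have not determined the logarithmic factors, the dependence of the constants on the network, or the optimal polynomial-time exponent for nonuniform networks.

# Supplementary material

## A Proof of Theorem 1

Since $|Z(f)|\le Z(1)$, the ratio in Figure 1 satisfies
$$|\hat Q(f)-Q(f)|\le L\big(|\hat Z(f)-Z(f)|+|\hat Z(1)-Z(1)|\big).$$
It therefore suffices to estimate $Z(f)$. By (2),
$$Z(f)=\sum_{\mathbf j}\Lambda_{\mathbf j},\qquad\Lambda_{\mathbf j}=\int f\prod_vg_{v,j_v}.$$
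For $M\asymp\log n$, the terms with $\sum_vj_v>M$ contribute $\lessapprox2^{-sM}$, and there are $\lessapprox1$ other terms. Both upper bounds thus reduce to estimating one $\Lambda_{\mathbf j}$, with $\sum_vj_v\le M$, to mean squared error $\lessapprox2^{-2sM}$.

Fix such a $\mathbf j$ and abbreviate $g_v=g_{v,j_v}$, $\hat g_v=\hat g_{v,j_v}$ and $V_v=V_{v,j_v}$. The contribution $G_v=W\Delta_{j_v}(\cdot,X)$ of one observation satisfies
$$\mathbb EG_v=g_v,\qquad |G_v|\lesssim 2^{j_v|A_v|}1_{c_v},\qquad \mathbb E\langle G_v,h\rangle^2\lesssim\|h\|_2^2,\tag{3}$$
where $c_v$ is the $j_v$-cell of $X$. The last bound holds because $\langle G_v,h\rangle=W(\Delta_{j_v}h)(X)$.

**Lemma 6.** *Let $F$ be a fixed function with $|F|\lesssim1$, and let $S_0$ be a set of factors. Suppose that*
$$M\big(2s+D(S)/|S|\big)\le|S|\log_2n\quad\text{for all nonempty }S\subset S_0.\tag{4}$$
*Then $\int F\prod_{v\in S_0}\hat g_v$ is unbiased for $\int F\prod_{v\in S_0}g_v$ and has variance $\lesssim2^{-2sM}$.*

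*Proof.* Expand using $\hat g_v=g_v+(\hat g_v-g_v)$. The term with fluctuations in $S\neq\emptyset$ is an average of $n^{|S|}$ uncorrelated centered variables. Centering is an orthogonal projection, so by (2) and (3) its second moment is $\lesssim n^{-|S|}\mathbb EH^2$, where
$$H=\int\prod_{v\in S}2^{j_v|A_v|}1_{c_v}\,dx.$$
At the cost of a constant, take the points to be uniform. Then $H$ is a product of independent variables, one per coordinate. Each has mean one and is at most $2^{\sum j_v-\max j_v}$, where the sum and maximum run over the members of $S$ containing that coordinate. With $S_l=\{v\in S:j_v\ge l\}$, this gives
$$\mathbb EH^2\lesssim2^{\sum_{l\ge1}D(S_l)}.\tag{5}$$
Let $S'$ maximize $D(S')/|S'|$ over nonempty subsets of $S$. Since $\sum_l|S_l|\le M$, the exponent in (5) is at most $MD(S')/|S'|$. By (4), this is at most $|S|\log_2n-2sM$. ∎

The budget in Theorem 1 satisfies (4) for every $S$, which proves the risk bound. For polynomial $f$, every integrand is piecewise polynomial of bounded degree on a grid with polynomially many cells. Working to polynomial accuracy proves the claim on running time. ∎

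## B Upper bound in Theorem 2

For $m=2$, Theorem 1 applies. Let $m\ge3$ and $M=(\gamma^*/s)\log_2n$, so that
$$2sM\le\log_2n,\qquad(4s+d)M\le4\log_2n,\qquad(2s+t)M\le3\log_2n.\tag{6}$$
Fix $\mathbf j$ with $\sum_vj_v\le M$. Let $S$ consist of three factors with the largest levels $j_v$.

### B.1 Reduction to three factors

**Lemma 7.** *From the samples of the factors outside $S$, one can construct a function $F$ with $|F|\lesssim1$ and*
$$\mathbb E\Big(\Lambda_{\mathbf j}-\int F\prod_{v\in S}g_v\Big)^2\lesssim2^{-2sM}.$$

*Proof.* Fix $v\notin S$. Write $x=x(c,\theta)$, where $c$ is the $j_v$-cell of $x_{A_v}$, and $\theta$ collects the relative position in that cell and all other coordinates. Under Lebesgue measure, $c$ and $\theta$ are independent and uniform. Define the seminorm
$$\|g\|_\square=\int\max_{\varepsilon}\Big|2^{-j_v|A_v|}\sum_c(fg)(x(c,\theta))\prod_{u\ne v}\varepsilon_u(c_{A_u\cap A_v})\Big|\,d\theta,$$
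where each $\varepsilon_u$ ranges over the $\pm1$-valued functions of the projected cell.

For fixed $\theta$, a function of $x_{A_u}$ depends on $c$ only through this projection. A multilinear form attains its largest absolute value over a cube at a vertex. Hence, for all bounded functions $h_u$ of $x_{A_u}$,
$$\Big|\int fg\prod_{u\ne v}h_u\Big|\le\|g\|_\square\prod_{u\ne v}\|h_u\|_\infty.\tag{7}$$

Take $g=\hat g_v-g_v$ and fix $\theta$ and $\varepsilon$. By (3), the expression inside the maximum is an average of $n$ independent, centered, bounded variables. There are at most $2^{m2^{dj_v}}$ choices of $\varepsilon$. Hoeffding's inequality, a union bound and Jensen's inequality give
$$\mathbb E\|\hat g_v-g_v\|_\square^2\lesssim2^{dj_v}/n.$$
Let $\tilde g_v$ be a closest point to $\hat g_v$, in this seminorm, in $\{g\in V_v:\|g\|_\infty\le C_02^{-sj_v}\}$. This set contains $g_v$, so $\|\tilde g_v-g_v\|_\square\le2\|\hat g_v-g_v\|_\square$.

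Put $F=f\prod_{v\notin S}\tilde g_v$, and replace the $g_v$ by the $\tilde g_v$ one at a time. At least three other factors have level at least $j_v$, so $j_v\le M/4$. By (7), the mean squared cost of replacing $g_v$ is
$$\lesssim n^{-1}2^{(d-6s)j_v}\le n^{-1}\max\{1,2^{(d-6s)M/4}\}\le2^{-2sM},$$
where the last step uses (6). ∎

The function $F$ is independent of the samples for $S$. From now on we condition on it.

### B.2 A spectral estimator for three factors

Label $S=\{1,2,3\}$ and put $K_{uv}=2^{d_{uv}\min(j_u,j_v)}$.

**Proposition 8.** *There is an estimator of $\int Fg_1g_2g_3$ with mean squared error*
$$\lessapprox\frac1n+\frac{K_{12}+K_{13}+K_{23}\sqrt{K_{12}+K_{13}}}{n^2}+\frac{\sqrt{K_{12}K_{13}}}n\,2^{-2s(j_2+j_3)}.\tag{8}$$

*Proof.* By symmetry, assume $K:=K_{12}\le K':=K_{13}$. Put $\lambda=\sqrt{KK'}/n$. If $\lambda\ge1$, the estimator $0$ satisfies (8). So assume $\lambda<1$, which implies $K<n$.

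All spaces below have dimension polynomial in $n$. "With high probability" means outside an event of probability $n^{-C}$, for a prescribed large $C$.

*Step 1: operators.* For a function $g$ of $x_{A_1}$, define $T[g]:V_2\to V_3$ by $\langle T[g]h,h'\rangle=\int Fghh'$. With $T=T[g_1]$, the target is $\langle Tg_2,g_3\rangle$. We have
$$\|T\|\le C_1,\qquad\|T\|_{\rm HS}^2\le C_1K_{23}.\tag{9}$$
The first bound is Cauchy–Schwarz. For the second, the kernel of $T$ is $\int Fg_1\Pi_{j_2}(\cdot,x')\Pi_{j_3}(\cdot,x'')$, and (5) for the pair $\{2,3\}$ bounds its squared $L^2$ norm.

Let $\Gamma=T[G_1]$ be the operator given by one observation $X$, so that $\mathbb E\Gamma=T$. Let $I$ be the $\min(j_1,j_2)$-cell of $X_{A_1\cap A_2}$, and let $J$ be the $\min(j_1,j_3)$-cell of $X_{A_1\cap A_3}$. There are $K$ possible cells $I$ and $K'$ possible cells $J$. Multiplication by their indicators splits $V_2$ and $V_3$, respectively, into orthogonal subspaces.

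For $h\in V_2$ we have $\int|G_1|h^2\lesssim K\|h\|_2^2$. If $j_1\le j_2$, this follows directly from (3). If $j_1>j_2$, use also that, with the other coordinates fixed, the supremum of $h^2$ on $I$ is at most a constant times its average on $I$. The same argument applies to $V_3$. Cauchy–Schwarz with respect to $|G_1|\,dx$ now gives
$$\Gamma=1_J\Gamma1_I,\qquad\|\Gamma\|\lesssim\sqrt{KK'}.\tag{10}$$
Each value of $I$ has probability $\lesssim1/K$, and each value of $J$ has probability $\lesssim1/K'$. Therefore
$$\|\mathbb E\Gamma^*\Gamma\|\lesssim K',\qquad\|\mathbb E\Gamma\Gamma^*\|\lesssim K.\tag{11}$$

*Step 2: concentration.* Let $\mu(J|I)$ be the conditional probability of $J$ given $I$ under Lebesgue measure. Note that $\mu(J|I)\le K/K'$. For an operator $R$ with values in $V_3$, define
$$\rho(R)^2=\max_I\sum_J\mu(J|I)\|1_JR\|^2,$$
$$\|R\|_\circ=\sqrt{K/n}\,\|R\|+\sqrt{K'/n}\,\rho(R)+\lambda\max_J\|1_JR\|.$$
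Let $T+\mathcal E$ be an average of $\lfloor n/4\rfloor$ independent copies of $\Gamma$. We claim that, for fixed $R$, with high probability
$$\|R^*\mathcal E\|\lessapprox\|R\|_\circ\qquad\text{and}\qquad\|\mathcal E\|_\circ\lessapprox\lambda.\tag{12}$$

We use the matrix Bernstein inequality [23, Theorem 1.6]. For independent centered $a\times b$ matrices $B_i$ with $\|B_i\|\le b_0$, and $w=\max\{\|\sum\mathbb EB_iB_i^*\|,\|\sum\mathbb EB_i^*B_i\|\}$, it states that
$$\Pr\Big(\Big\|\sum_iB_i\Big\|\ge z\Big)\le(a+b)\exp\Big(-\frac{z^2/2}{w+b_0z/3}\Big).$$
By (10), (11) and the bound on the density of $X$,
$$\|R^*\Gamma\|\lesssim\sqrt{KK'}\max_J\|1_JR\|,\qquad\|\mathbb ER^*\Gamma\Gamma^*R\|\lesssim K\|R\|^2,$$
$$\|\mathbb E\Gamma^*RR^*\Gamma\|\lesssim KK'\,\big\|\mathbb E\big[\|1_JR\|^21_I\big]\big\|\lesssim K'\rho(R)^2.$$
This proves the first part of (12).

Apply that part with $R$ equal to the identity and to each $1_J$. We obtain
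$$\|\mathcal E\|\lessapprox\sqrt{K'/n},\qquad\max_J\|1_J\mathcal E\|\lessapprox\sqrt{K/n}+\lambda.$$
These bounds control the first and third terms of $\|\mathcal E\|_\circ$. It remains to show that $\rho(\mathcal E)\lessapprox\sqrt{K/n}$. If $K'\le n$, this follows from the last display.

Suppose $K'>n$, and let $n_J$ count the observations in cell $J$. By (10),
$$\|1_JT\|\lesssim\sqrt{K/K'}\le\sqrt{K/n},\qquad\|1_J(T+\mathcal E)\|\lesssim\lambda n_J.$$
For each $I$, the sum $\sum_J\mu(J|I)n_J$ has at most $n$ independent terms, each lying in $[0,K/K']$ and having mean $\lesssim1/K'$. By the scalar Bernstein inequality, with high probability all these sums are $\lessapprox n/K'$, and $\max_Jn_J\lessapprox1$. Hence $\rho(T+\mathcal E)^2\lessapprox\lambda^2n/K'=K/n$. The triangle inequality completes the proof of (12).

*Step 3: a projection.* Split the sample of factor 1 into four parts, giving independent averages $T_a=T+\mathcal E_a$ for $a=1,\dots,4$. Among the operators satisfying (9), let $\tilde T$ be closest to $T_1$ in $\|\cdot\|_\circ$. Put $R=T-\tilde T$. Then $\|R\|_\circ\le2\|\mathcal E_1\|_\circ$.

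Let $\Sigma$ be the symmetric part of $(T_2-\tilde T)^*(T_3-\tilde T)$. By (12) and independence, with high probability
$$\|\Sigma-R^*R\|\le\|R^*\mathcal E_2\|+\|R^*\mathcal E_3\|+\|\mathcal E_2^*\mathcal E_3\|\le\bar\lambda:=\lambda(\log n)^{C_2}.$$
Let $P$ project onto the eigenvectors of $\Sigma$ with eigenvalue above $2\bar\lambda$. On this event, unit vectors $h$ satisfy $\|Rh\|^2\ge\bar\lambda$ in the range of $P$, and $\|Rh\|^2\le3\bar\lambda$ in its kernel. With (9), we get
$$\operatorname{rank}P\le\|R\|_{\rm HS}^2/\bar\lambda\lesssim K_{23}/\lambda,\qquad\|R(1-P)\|^2\lessapprox\lambda.\tag{13}$$

*Step 4: the estimator.* Use
$$\big\langle(\tilde T+(T_4-\tilde T)P)\hat g_2,\ \hat g_3\big\rangle,$$
clipped to a fixed bounded interval containing the target. Because of the clipping, the event that (13) fails contributes $\lesssim1/n$. Condition on $T_1,T_2,T_3$ and assume (13).

The operator in the estimator equals $T_0+\mathcal E_4P$, where
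$$T_0=\tilde T+RP=T-R(1-P).$$
By (2) and (13), the squared bias is $\lessapprox\lambda2^{-2s(j_2+j_3)}$. For a fixed operator $B$, (3) gives
$$\operatorname{Var}\langle B\hat g_2,\hat g_3\rangle\lesssim\frac{\|Bg_2\|^2+\|B^*g_3\|^2}n+\frac{\|B\|_{\rm HS}^2}{n^2}.$$
For $B=T_0$, this is $\lesssim1/n+K_{23}/n^2$.

For $B=\mathcal E_4P$, note that $\langle\Gamma Pg_2,g_3\rangle=\langle G_1,h\rangle$. Here $h$ is the integral of $F(Pg_2)g_3$ over the coordinates outside $A_1$, so $\|h\|_2\lesssim1$. Thus (3), (11) and (13) give
$$\mathbb E\langle Bg_2,g_3\rangle^2\lesssim\frac1n,\qquad\mathbb E\big(\|Bg_2\|^2+\|B^*g_3\|^2\big)\lesssim\frac{K'}n,$$
$$\mathbb E\|B\|_{\rm HS}^2\lesssim\frac{K'\operatorname{rank}P}n\lesssim K_{23}\sqrt{K'/K}.$$
Adding these contributions proves (8). ∎

### B.3 Completing the upper bound

If $t(S)=D(S)/3$, then (6) implies (4) for all subsets of $S$, and Lemma 6 applies.

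Otherwise, label $S$ so that $d_{23}$ is its largest overlap. Then $t(S)=(d_{12}+d_{13})/2$, and we apply Proposition 8. Since $j_1+j_2+j_3\le M$, the middle numerator in (8) is $\lesssim2^{dM/2}$. By (6), the first two terms of (8) are $\lesssim2^{-2sM}$. The last term is at most $2^{-2sM}$ provided that
$$\Phi:=\tfrac12d_{12}\min(j_1,j_2)+\tfrac12d_{13}\min(j_1,j_3)+2s(M-j_2-j_3)\le\log_2n.$$

The orderings of $j_1,j_2,j_3$ divide $\{j_v\ge0,\ j_1+j_2+j_3\le M\}$ into six simplices, on each of which $\Phi$ is affine. Their vertices are $0$ and the points $M1_U/|U|$ for nonempty $U\subset S$. At these vertices:

* $\Phi\le2sM$ at $0$ and when $|U|=1$;
* $\Phi\le(4s+d)M/4$ when $|U|=2$;
* $\Phi=(2s+t(S))M/3$ when $U=S$.

Each value is at most $\log_2n$ by (6). Together with Lemma 7 and the reduction in Section A, this proves the upper bound. ∎

## C Lower bound in Theorem 2

### C.1 Planted factors

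Let $S$ be a set of $q\ge2$ factors. Suppose we are given disjoint nonempty blocks $B_{uv}\subset A_u\cap A_v$, one for each pair in $S$. Let $B_0\subset\bigcap_{v\in S}A_v$ be a further disjoint block, possibly empty. Divide each axis into an even number $\ell$ of equal intervals. In Sections C and D, cells refer to this grid.

Fix a nonzero piecewise polynomial $\varphi\in C^{\lceil s\rceil}$ with rational coefficients, supported in $(0,1)$, with $|\varphi|\le1$ and $\int\varphi=0$. Attach a function to each coordinate in a block:

* $\varphi(\ell x_i\bmod1)$ if $i$ lies in some $B_{uv}$;
* $\varphi^2(\ell x_i\bmod1)$ if $i\in B_0$.

For one distinguished coordinate $x_*$ in some $B_{uv}$, set the attached function to zero on $x_*>1/2$. Let $\chi_v$ be the product of the attached functions over $B_0\cup\bigcup_uB_{uv}$.

For each pair, let $\xi_{uv}$ assign independent uniform signs to the cells in the coordinates $B_{uv}\cup B_0$. Let $\sigma_v=\sigma\in\{\pm1\}$ for one designated factor, and $\sigma_v=1$ for the others. Define
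$$p_v=1+\sigma_v\delta\,\chi_v\prod_{u\in S\setminus\{v\}}\xi_{uv}\quad(v\in S),\qquad p_v=1\quad(v\notin S).\tag{14}$$
Here $\delta\asymp\ell^{-s}$ and $\delta\le c_0\ell^{-s}$. For small $c_0$ these are probability densities satisfying the assumptions of Section 2.1. All weights are one.

A *parity example* for $v\in S$ is a uniform cell, together with a label $\eta\in\{\pm1\}$ of conditional mean $\sigma_v\delta\prod_u\xi_{uv}$. The function $\chi_v$ has mean zero on every cell. Drawing a point from the cell with density proportional to $1+\eta\chi_v$ therefore gives an exact sample from $p_v$. This step does not use the signs.

Below, $f$ is any fixed continuous query with $\int f=0$ and $\int_{x_*<1/2}f>0$. An example is $f=1/2-x_*$.

**Lemma 9.** *For $\emptyset\ne U\subsetneq S$, let $d_U=|B_0|+\sum_{u\in U,\,v\in S\setminus U}|B_{uv}|$. Suppose that $d_U>2s(q-|U|)$ for all such $U$. Then there are constants $\kappa,\kappa'>0$ such that $Z(1)=1+\sigma\kappa'\delta^q$, and $\delta^{-q}Q(f)\to\sigma\kappa$ in $L^2$ over the signs as $\ell\to\infty$.*

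*Proof.* Expand the product of the factors (14) over subsets $U\subset S$. For $U=S$, all the signs $\xi$ cancel. The remaining function $\prod_v\chi_v$ is nonnegative and, apart from the cutoff at $x_*=1/2$, periodic. Its integral is a constant $\kappa'>0$. By continuity of $f$, its integral against $f$ tends to a constant $\kappa>0$.

For a nonempty proper $U$, the signs $\xi_{uv}$ with $u\in U$ and $v\notin U$ survive. The contribution to $Z(1)$ vanishes, because a coordinate of $B_{uv}$ enters through a single mean-zero function on each cell.

The surviving sign products are orthonormal across the $\ell^{d_U}$ cells that index them. The contribution to $Z(f)$ thus has second moment at most $\delta^{2|U|}\ell^{-d_U}=o(\delta^{2q})$. ∎

For the directed models in Table 1, note that $p_v$ integrates to one over any of its blocks $B_{uv}$. It is therefore a conditional density whenever one such block is among its outputs. For the likelihood, put $P(Y=1\mid x)=p_v(x)/2$. A pair $(X,Y)$ is then simulated from a parity example by drawing $X$ uniformly in the cell and setting $Y=1$ with probability $(1+\eta\chi_v(X))/2$. In the last row of the table, the minimax bound uses the first, second and fourth factors.

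### C.2 Hiding the sign

The bound $n^{-1/2}$ is the usual two-point bound. Perturb one factor to $1\pm c_0n^{-1/2}h(x_*)$, where $x_*$ lies in its scope and $h$ is smooth with $\int h=0$ and $\int fh\ne0$.

For the other two bounds, let $\sigma$ be uniform and $\delta=c_0\ell^{-s}$. We show that the parity examples have mutual information with $\sigma$ that tends to zero with $c_0$, uniformly in $n$. For small $c_0$, Fano's inequality then shows that every test of $\sigma$ errs with probability at least $1/4$. By Lemma 9, every estimator has risk $\gtrsim\delta^q$.

We use the comparison with erasures from [15]. If a bit $B$ passes through a binary symmetric channel of bias $\delta$ with output $\eta$, then $I(\sigma;\eta)\le\delta^2I(\sigma;B)$ for every Markov chain $\sigma\to B\to\eta$. This is the strong data-processing inequality of Ahlswede and Gács; see [16]. The right side is exactly the information obtained by revealing $B$ with probability $\delta^2$.

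Apply this to one example at a time, conditionally on all cells and all other outputs. It then suffices to consider the experiment in which each exact parity is revealed independently with probability $\delta^2$ and is otherwise erased.

**Pairs.** We may assume $d>4s$, since otherwise the bound $n^{-1/2}$ suffices. Take two factors with overlap $d$, let their block be the whole overlap, and let $B_0=\emptyset$. Lemma 9 applies.

The revealed parities are independent of $\sigma$ unless some cell of the overlap is revealed in both samples. This has probability at most $(n\delta^2)^2\ell^{-d}$. Take $\ell$ to be the least even integer above $n^{2/(4s+d)}$. The probability is then at most $c_0^4$, and $\delta^2\asymp n^{-4s/(4s+d)}$.

**Triples.** Take a triple $S$ with $t(S)=t$. We may assume that $3s/(2s+t)$ is strictly the smallest term in $\gamma^*$. Then $t>4s$ and $t>3d/4$.

Let $B_0$ be the intersection of the three scopes, of size $e$, and let $B_{uv}=(A_u\cap A_v)\setminus B_0$. Write the sizes of these three blocks as $b_1\ge b_2\ge b_3$. Then
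$$t=\min\Big\{e+\frac{b_2+b_3}2,\ \frac{b_1+b_2+b_3+2e}3\Big\}.$$
If $b_3=0$, then $t\le2d/3$, which is excluded. So all three blocks are nonempty. Moreover $d_U\ge e+b_2+b_3\ge t>4s$, so Lemma 9 applies.

Let $\ell$ be the least even integer above $n^{1/(2s+t)}$. Put $K_i=\ell^{b_i}$ and $\theta=n\delta^2\ell^{-e}$. The formula for $t$ gives
$$\theta^2\le c_0^4K_2K_3,\qquad\ell^e\theta^3\le c_0^6K_1K_2K_3.\tag{15}$$

Regard the individual signs as vertices and the revealed examples as edges. Each of the $\ell^e$ cells of $B_0$ carries a tripartite multigraph, with vertex classes of sizes $K_1,K_2,K_3$. A given pair of vertices in classes $i\ne i'$ carries $\theta/(K_iK_{i'})$ edges in expectation.

Call a cycle *bad* if it has an odd number of edges from the designated factor. If there is no bad cycle, the edges of that factor form a cut. Flipping $\sigma$ and all signs on one side of the cut then preserves every revealed parity. In that case the parities are independent of $\sigma$.

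In any cycle, the two edge types meeting a given class have an even total count. A bad cycle therefore has an odd number of edges of each type. It has length $2h+1\ge3$ and visits all three classes.

Start such a cycle in class 1. There are at most $4^h$ possible sequences of classes. For each sequence and each cell of $B_0$, the expected number of cycles is at most $\theta^{2h+1}$ divided by the product of the class sizes along the sequence. Consecutive classes differ, so pairing the vertices after the first shows that this product is at least $K_1(K_2K_3)^h$. For small $c_0$, (15) now gives
$$\Pr(\text{some cycle is bad})\le\ell^e\frac\theta{K_1}\sum_{h\ge1}\Big(\frac{4\theta^2}{K_2K_3}\Big)^h\le8c_0^6.$$
The mutual information is at most $8c_0^6\log2$, and $\delta^3\asymp n^{-3s/(2s+t)}$. This completes the proof of Theorem 2. ∎

### C.3 Proof of Corollary 3

The kernel mean is $\sum_iQ(f_i)f_i$. Estimate each coefficient by Theorem 2, applied to $f_i/\|f_i\|_\infty$. The total mean squared error is $\lessapprox n^{-2\gamma^*}\sum_i\|f_i\|_\infty^2$.

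Conversely, since the kernel is continuous and characteristic, its RKHS contains a continuous function with different averages on $\mathcal X$ and on $\{x_*<1/2\}$. After centering and scaling, this function is an admissible $f$ in Section C.1. An estimator of the kernel mean estimates $Q(f)$ with at most a constant times its error, so the lower bounds apply. ∎

## D Uniform networks

### D.1 Proof of Proposition 4

Let $|S|=q$. For each variable, join the members of $S$ that contain it by a path. The union of these paths is a simple graph with $D(S)/d$ edges.

A complete subgraph of this graph is a clique of the network. Indeed, if three of its vertices shared a variable, their three edges would all belong to the path of that variable, which is impossible.

Put $q'=\min(q,\omega)$. Turán's theorem [24] states that a graph on $q$ vertices with no complete subgraph on $q'+1$ vertices has at most $(1-1/q')q^2/2$ edges. Hence
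$$\frac{sq^2}{2sq+D(S)}\ge\frac{s}{2s/q'+d(1-1/q')/2}=\gamma_{q'}\ge\gamma_\omega.$$
Equality holds for a largest clique, so $\gamma_{\rm prod}=\gamma_\omega$.

We always have $t\le d$, and a clique of size three has $t(S)=d$. Thus $\gamma^*=\gamma_3$ when $\omega\ge3$. When $\omega=2$, Theorems 1 and 2 give $\gamma_2=\gamma_{\rm prod}\le\gamma^*\le\gamma_2$. ∎

### D.2 Proof of Theorem 5

Apply (14) to a largest clique, with its shared variables as blocks, $B_0=\emptyset$, $\sigma=1$ and $f=1/2-x_*$. Lemma 9 applies, since $d_U=d|U|(\omega-|U|)$. In the *null model* all factors equal one, so $Q(f)=0$ and $Z(1)=1$.

Put $r=\omega-1$ and $K=\ell^d$. Let $n=\lceil\ell^\nu\rceil$, with $0<\nu<2s+rd/2$. Then $\delta^\omega\asymp n^{-\omega s/\nu}$, and $\omega s/\nu$ tends to $\gamma_\omega$ as $\nu$ increases to its upper limit. For (a) and (b), it therefore suffices to rule out risk $o(\delta^\omega)$ for each such $\nu$.

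**(a)** Let $k=n^{o(1)}$ bound the number of observations in each summand of an estimator $\Theta$. Expand the likelihood ratio $\prod_{v,i}p_v(X_{v,i})$ over sets of observations, and average over the signs. Under the null, the resulting terms are orthogonal. Those involving more than $k$ observations are also orthogonal to $\Theta$. Let $\mathcal L_k$ be the sum of the remaining terms.

For two independent choices $\xi,\xi'$ of the signs,
$$\int(p_v^\xi-1)(p_v^{\xi'}-1)=\delta^2\prod_{u\neq v}\rho_{uv},$$
where $u$ runs over the clique. Each $\rho_{uv}$ is a sum of $K$ independent signs with coefficients at most $1/K$. Khintchine's inequality gives $\|\rho_{uv}\|_{L^a}\le\sqrt{a/K}$ for $a\ge2$. By Hölder's inequality,
$$\mathbb E_0\mathcal L_k^2\le1+\sum_{h=1}^k\frac{(\omega n\delta^2)^h}{h!}\Big(\frac{rh}K\Big)^{rh/2}\le2$$
for large $\ell$, because $n\delta^2K^{-r/2}$ decays as a power of $n$.

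Suppose $\Theta$ has risk $\epsilon$. By Cauchy–Schwarz, its mean under the planted mixture is at most $\sqrt2\,\epsilon$ in absolute value. That mean is also within $\epsilon$ of $\mathbb E_\xi Q(f)\sim\kappa\delta^\omega$. Hence $\epsilon\gtrsim\delta^\omega$. For $Z(1)$, apply the same argument to $\Theta-1$.

**(b)** Take an XOR instance with $N$ variables, bias $\delta=c_0N^{-s/d}$, and $\lceil N^\beta\rceil$ examples, where
$$\nu/d<\beta<r/2+2s/d.$$
Let $\ell$ be the largest even integer with $\binom\omega2\ell^d\le N$. Assign disjoint groups of $K$ secret bits to the sign arrays $\xi_{uv}$.

An example with exactly one index in each of the $r$ groups attached to $v$ is a parity example for $v$. Each of these $\omega$ disjoint types has probability bounded below. With probability tending to one, there are at least $n$ examples of each type.

Convert them to samples as in Section C.1. To do so, propose a uniform point of the cell and accept it with probability $(1+\eta\chi_v)/2$. The overall acceptance probability is $1/2$, and binary digits can be generated as they are needed. The simulation therefore takes polynomial time, outside an event of vanishing probability. Give the factors outside the clique uniform samples.

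Unbiased labels produce the null model, and biased labels produce (14). Given a polynomial-time estimator of risk $o(\delta^\omega)$, compare its output with $\kappa\delta^\omega/2$. By Lemma 9 and Chebyshev's inequality, this test has error probability tending to zero. That contradicts $\mathrm X_r(s/d)$.

**(c)** Now let $s<\nu<s+rd/2$, and start from XOR examples with bias $1/2$. Let $\delta$ be the largest power of two below $c_0\ell^{-s}$. Generate each parity example by taking a fresh example of the required type with probability $2\delta$. Otherwise, take a uniform cell with a uniform label.

The resulting bias is $\delta$. With probability tending to one, only $O(n\delta)$ genuine examples are used. So $\lceil N^\beta\rceil$ examples suffice for any $\beta$ with $(\nu-s)/d<\beta<r/2$.

Under $\mathrm X_r(0)$, the test in (b) rules out every exponent above $\omega s/\nu$. Letting $\nu$ increase to $s+rd/2$ gives the stated bound. Finally, that bound is less than $\gamma_3=3s/(2s+d)$ exactly when $(4\omega-6)s<(\omega-3)d$. ∎
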